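# Sparse Linear Explanations of Near-Optimal Fidelity: An Approximation Scheme and Its Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse linear explanation of a black-box prediction is a linear function that uses at most $k$ of the $d$ features and agrees with the model at the instance being explained. Koriche, Lagniez and Tran showed that its root empirical fidelity error can be approximated in polynomial time within a factor $7$ under the uniform distribution. In their extension to neighborhood distributions of spread $\sigma$, the approximation factor grows as $e^{\sigma}$ and the sample size as $e^{2\sigma}$. We obtain the factor $1+\varepsilon$ for every $\sigma$, on the true fidelity error and with no additive term. Our algorithm makes $O\big((k+e^\sigma L)\ln(ed/k)/\varepsilon^2\big)$ non-adaptive queries, where $L=\min\{k,\ln(2k/\varepsilon)\}$, and runs in time polynomial in $d$ and this number. We also prove that $\Omega\big((k\ln(d/k)+e^\sigma)/\varepsilon^2\big)$ queries are necessary, even with adaptivity and unlimited computation. The bounds match up to a constant whenever $e^\sigma=O(k/L)$, which includes the uniform distribution, and up to logarithmic factors otherwise.

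## 1 INTRODUCTION

An explanation of a prediction is useful only if it is short enough to read and accurate enough to trust. Probabilistic explanations formalize this compromise for classifiers [Wäldchen et al., 2021, Izza et al., 2023], and Koriche et al. [2025] carried it over to regression. They explain the value $f(\boldsymbol x)$ of a black-box model by a $k$-sparse vector $\boldsymbol w$ with $\boldsymbol w\cdot\boldsymbol x=f(\boldsymbol x)$. Since optimizing the precision of such explanations is intractable, they turn to the *fidelity error* under a distribution $\mathcal D$:

$$
\begin{array}{ll}\text{minimize}&\mathsf F(\boldsymbol w)=\mathbb E_{\boldsymbol z\sim\mathcal D}\big[(\boldsymbol w\cdot\boldsymbol z-f(\boldsymbol z))^2\big]\\ \text{subject to}&\boldsymbol w\cdot\boldsymbol x=f(\boldsymbol x)\ \text{ and }\ \|\boldsymbol w\|_0\le k\end{array}\tag{P}
$$

Their main algorithmic result (their Theorem 3) covers distributions that satisfy a concentration inequality, such as the uniform one. It states that Iterative Hard Thresholding (IHT) approximates the root of the empirical objective within a factor $7$.

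The extended version [Koriche et al., 2026] treats neighborhood distributions, which concentrate around $\boldsymbol x$ as a parameter $\sigma$ grows. Large values of $\sigma$ matter, because this is where fidelity controls precision. However, the approximation factor of IHT then grows as $e^\sigma$ and its sample size as $e^{2\sigma}$. The alternative, Mixed Integer Programming (MIP), has no polynomial time bound. This leaves a question: *how close to the optimum of (P) can an efficient explainer get, and how many queries does it need?*

In Section 4, we show that a factor $1+\varepsilon$ requires $\Omega((k\ln(d/k)+e^\sigma)/\varepsilon^2)$ queries.

In Section 5, we lower the factor $7$ to $1.14$ under the hypothesis used to prove it, and to $1+\varepsilon$ with more samples. We then reduce (P) to an estimation problem.

In Section 6, we solve that problem and obtain our main result, Theorem 3, an approximation scheme for (P) in which the costs of sparsity and locality are, up to logarithms, added rather than multiplied. If an additive error is acceptable, the dependence on $\sigma$ disappears altogether (Corollary 1). Koriche et al. [2026] obtain a $\sigma$-independent sample size only through MIP.

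| Result | Distributions | Factor on the squared error | Queries |
|---|---|---|---|
| Koriche et al. [2025] | concentrated | $49$ (empirical error) | $O(k\ln d)$ |
| Koriche et al. [2026] | neighborhood | grows as $e^\sigma$ | grows as $e^{2\sigma}$ |
| Theorem 3 | concentrated | $1+\varepsilon$ | $O(k\ln(ed/k)/\varepsilon^2)$ |
| Theorem 3 | neighborhood | $1+\varepsilon$ | $O((k+e^\sigma L)\ln(ed/k)/\varepsilon^2)$ |
| Theorem 1 | neighborhood | $1+\varepsilon$ | $\Omega((k\ln(d/k)+e^\sigma)/\varepsilon^2)$ |

## 2 RELATED WORK

LIME [Ribeiro et al., 2016] and MAPLE [Plumb et al., 2018] fit local linear surrogates, without guarantees for (P). The closest results are the two papers of Koriche et al. discussed above. Karakaya and Ercetin [2026] view masking queries as a communication channel and study the information needed to recover a latent sparse explanation. Our lower bound also counts information, but it concerns the approximation factor in (P), for a deterministic model.

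For linear sketches, Price and Woodruff [2011] proved that $(1+\varepsilon)$-approximate sparse recovery with $k$-sparse output needs $\Omega(k\ln(d/k)/\varepsilon+k/\varepsilon^2)$ measurements. Mai et al. [2023] showed that oblivious sketching of sparse regression needs, and can be done with, $\Theta(k\ln(d/k)/\varepsilon^2)$ rows. Their lower bound combines Fano's inequality with a constraint on the sum of the coefficients, and the hyperplane constraint plays the same role in ours. These results do not settle (P). A sketch may mix all values of $f$, the sketched regression problem remains to be solved, and an explainer may choose its queries adaptively.

Our algorithm uses several known ingredients:

- sparse projection onto a hyperplane [Kyrillidis et al., 2013], which Koriche et al. also use;
- Orthogonal Matching Pursuit (OMP) [Zhang, 2011];
- hashing of coordinates into buckets [Charikar et al., 2002] and paired queries [Covert and Lee, 2021];
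- the median of means and its confidence amplification [Nemirovsky and Yudin, 1983].

Coordinate-wise medians are standard in sparse mean estimation [Diakonikolas et al., 2022], and Nakos et al. [2019] apply them to residuals. The difficulty here is that standardized features become heavy-tailed as $\sigma$ grows, while the residual may depend on them arbitrarily.

**Notation.** We write $\odot$ for the coordinate-wise product, $\mathbf 1_S$ for the indicator vector of $S\subseteq[d]$, and $\boldsymbol v_S$ for the restriction of $\boldsymbol v$ to $S$. The Euclidean norm is $\|\cdot\|$, and we also use the norm

$$\|\boldsymbol v\|_{(2k)}=\max_{|J|\le 2k}\|\boldsymbol v_J\|.$$

A matrix $\boldsymbol Z$ with $m$ rows has the *Restricted Isometry Property* (RIP) of order $r$ with constant $\beta$ if $\big|\frac1m\|\boldsymbol Z\boldsymbol v\|^2-\|\boldsymbol v\|^2\big|\le\beta\|\boldsymbol v\|^2$ for all $r$-sparse $\boldsymbol v$. Running times count arithmetic operations. The published results that we rely on are stated in Appendix A.

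## 3 PROBLEM FORMULATION

Fix a model $f:\{\pm1\}^d\to[-1,1]$, an instance $\boldsymbol x\in\{\pm1\}^d$ and a level $k\in[d]$. Let $\mathcal W$ be the feasible set of (P), let $\boldsymbol w^*$ be an optimal solution, and let $\mathsf F^*=\mathsf F(\boldsymbol w^*)$. We consider both families of distributions used by Koriche et al. [2025].

* The *neighborhood distribution* $\mathcal D_{\boldsymbol x,\sigma}$, for $\sigma\ge0$, flips each coordinate of $\boldsymbol x$ independently with probability $p=1/(1+e^\sigma)$. It is uniform when $\sigma=0$.
* A distribution $\mathcal D$ on $\{\pm1\}^d$, accessed by sampling, is *concentrated* if there is a positive function $c_{\mathcal D}$ such that, for all $m$, $\boldsymbol v$ and $\beta\in(0,1)$,
$$\mathbb P_{\boldsymbol Z\sim\mathcal D^m}\Big[\big|\tfrac1m\|\boldsymbol Z\boldsymbol v\|^2-\|\boldsymbol v\|^2\big|>\beta\|\boldsymbol v\|^2\Big]\le2e^{-c_{\mathcal D}(\beta)m}.$$
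This is their inequality (4) in scale-invariant form. For this family we set $\sigma=0$ and $p=1/2$, and constants may depend on $c_{\mathcal D}$.

The problem studied in this paper is the following.

**Instance:** Query access to $f$, together with $\boldsymbol x$, $k$, $\mathcal D$ and $\varepsilon\in(0,1)$.

**Task:** Return a *$(1+\varepsilon)$-optimal explanation*, that is, some $\boldsymbol w\in\mathcal W$ with $\mathsf F(\boldsymbol w)\le(1+\varepsilon)\mathsf F^*$.

Let $\mathrm{flip}(\boldsymbol z)=\{j:z_j\ne x_j\}$, $\mu=1-2p$ and $s=2\sqrt{p(1-p)}$. Define

$$\boldsymbol\phi(\boldsymbol z)=\frac{\boldsymbol x\odot\boldsymbol z-\mu\mathbf 1}{s},\qquad g(\boldsymbol z)=f(\boldsymbol z)-\mu f(\boldsymbol x),\qquad\boldsymbol\theta=\mathbb E[g\boldsymbol\phi].$$

Note that $\phi_j(\boldsymbol z)^2\le1/p$ if $j\in\mathrm{flip}(\boldsymbol z)$, and $\phi_j(\boldsymbol z)^2\le1$ otherwise. The map $\boldsymbol w\mapsto\boldsymbol b=s\,\boldsymbol w\odot\boldsymbol x$ preserves supports and is a bijection from $\mathcal W$ onto

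$$\mathcal K=\{\boldsymbol b:\ \mathbf 1\cdot\boldsymbol b=sf(\boldsymbol x),\ \|\boldsymbol b\|_0\le k\}.$$

We write $\boldsymbol b^*$ for the image of $\boldsymbol w^*$. In these coordinates, the hyperplane constraint makes (P) a projection problem.

**Lemma 1.** The functions $\phi_1,\dots,\phi_d$ are orthonormal under $\mathcal D$. Moreover, there is $\mathsf F_0\ge0$ such that for all $\boldsymbol w\in\mathcal W$,

$$\mathsf F(\boldsymbol w)=\mathbb E[(g-\boldsymbol b\cdot\boldsymbol\phi)^2]=\mathsf F_0+\|\boldsymbol b-\boldsymbol\theta\|^2.$$

*Proof.* Under $\mathcal D_{\boldsymbol x,\sigma}$, the $\phi_j$ are independent with mean $0$ and variance $1$. For concentrated $\mathcal D$, the law of large numbers gives $\mathbb E[(\boldsymbol v\cdot\boldsymbol z)^2]=\|\boldsymbol v\|^2$ for all $\boldsymbol v$, and $\boldsymbol\phi=\boldsymbol x\odot\boldsymbol z$.

Next, $\boldsymbol w\cdot\boldsymbol z=\mu\,\boldsymbol w\cdot\boldsymbol x+\boldsymbol b\cdot\boldsymbol\phi(\boldsymbol z)$ and $\boldsymbol w\cdot\boldsymbol x=f(\boldsymbol x)$, which gives the first equality. The second is Pythagoras' theorem, with $\mathsf F_0=\mathbb E[(g-\boldsymbol\theta\cdot\boldsymbol\phi)^2]$. □

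## 4 PROBLEM COMPLEXITY

The following bound places no restriction on running time, or on which points may be queried.

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $\sigma\ge0$, $0<\varepsilon\le c$, $d\ge Ck$ and $pd\ge C\ln(d/\varepsilon)$. Suppose that, for every $f$, a randomized algorithm makes at most $Q$ queries and returns a $(1+\varepsilon)$-optimal explanation under $\mathcal D_{\boldsymbol x,\sigma}$ with probability at least $2/3$. Then

$$Q\ge c\,\frac{k\ln(d/k)+e^\sigma}{\varepsilon^2}.$$

If its queries are non-adaptive, then also $Q\ge c\,\dfrac{e^\sigma\ln(d/k)}{\varepsilon^2\ln(2+e^\sigma/k)}$.

*Proof.* We hide a set $S$ whose effect on $f$ is visible at only an $O(\varepsilon^2)$ fraction of the points. The hyperplane constraint amplifies this effect, so that missing $S$ costs a factor $1+\varepsilon$.

*Construction.* Put

$$\eta=(3000\varepsilon)^2\le\tfrac12,\qquad a=\min\{1,kp\},\qquad V=\eta a,\qquad\lambda=\sqrt{V/k}.$$

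Draw a uniform $k$-subset $S\subseteq[d]$, and independent Bernoulli($\eta$) bits $\xi_{\boldsymbol z}$ for all $\boldsymbol z\in\{\pm1\}^d$. Let

$$A_S=\{\boldsymbol z:|\mathrm{flip}(\boldsymbol z)\cap S|>\lfloor kp\rfloor\},\qquad\Lambda=\{\boldsymbol z:|\mathrm{flip}(\boldsymbol z)|\le2pd\}.$$

Then $\mathcal D(A_S)\le a$, and $\mathcal D(\Lambda^c)\le e^{-pd/3}$ by Chernoff's bound. Set $f(\boldsymbol x)=k\lambda/s$ and

$$f(\boldsymbol z)=\mu f(\boldsymbol x)-\xi_{\boldsymbol z}\,\mathbb 1[\boldsymbol z\in A_S\cap\Lambda]\qquad(\boldsymbol z\ne\boldsymbol x).$$

A scaling that does not depend on $(S,\xi)$ brings $f$ into $[-1,1]$. It leaves approximation factors unchanged, so we ignore it.

*Linear part of the model.* Conditioning on one coordinate at a time shows that $\boldsymbol\theta^\circ:=-\eta\,\mathbb E[\mathbb 1_{A_S}\boldsymbol\phi]$ equals $\tau\mathbf 1_S$, where

$$\tau=\eta\sqrt{p(1-p)}\;\mathbb P\big[\mathrm{Bin}(k-1,p)=\lfloor kp\rfloor\big].$$

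By Chebyshev's inequality, this binomial distribution puts mass at least $3/4$ on at most $4\sqrt{kp}+1$ integers. Its mode $\lfloor kp\rfloor$ therefore has probability at least $3/(20\max\{1,\sqrt{kp}\})$. Together with Bessel's inequality, this gives

$$\eta V/100\le k\tau^2\le\eta V.\tag{1}$$

In particular, $\tau\le\lambda$. Now decompose

$$\boldsymbol\theta-\boldsymbol\theta^\circ=\mathbb E_{\boldsymbol z}[g\mathbb 1_{\{\boldsymbol x\}}\boldsymbol\phi]+\eta\,\mathbb E_{\boldsymbol z}[\mathbb 1_{A_S\setminus\Lambda}\boldsymbol\phi]-\mathbb E_{\boldsymbol z}[(\xi_{\boldsymbol z}-\eta)\mathbb 1_{A_S\cap\Lambda}\boldsymbol\phi].$$

Every point has mass at most $e^{-pd}$, and $g(\boldsymbol x)^2=(2p/s)^2kV\le kV\le d$. By Bessel's inequality, the first two terms have squared norms at most $de^{-pd}$ and $e^{-pd/3}$. The expected squared norm of the third is at most $\sum_{\boldsymbol z}\mathcal D(\boldsymbol z)^2\|\boldsymbol\phi(\boldsymbol z)\|^2\le de^{-pd}$. Since $V\ge\varepsilon^2/d$, for large $C$ we get

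$$\mathbb E_\xi\|\boldsymbol\theta-\boldsymbol\theta^\circ\|^2\le9de^{-pd/3}\le\varepsilon^2V/100.$$

We also have $\mathbb E_\xi\mathbb E_{\boldsymbol z}[g^2]\le V+kVe^{-pd}\le2V$. By Markov's inequality, with probability at least $0.97$,

$$\|\boldsymbol\theta-\boldsymbol\theta^\circ\|\le\varepsilon\sqrt V\quad\text{and}\quad\mathbb E_{\boldsymbol z}[g^2]\le100V.\tag{2}$$

*Good explanations reveal $S$.* Assume (2). The vector $\boldsymbol b^\circ=\lambda\mathbf 1_S$ belongs to $\mathcal K$ and has norm $\sqrt V$, so $\mathsf F^*\le121V$.

Let $\boldsymbol b\in\mathcal K$ have $i\le k/2$ nonzero coordinates in $S$. Extend its support to a $k$-set using coordinates outside $S$. The Cauchy–Schwarz inequality on this set gives $\|\boldsymbol b-\boldsymbol\theta^\circ\|^2\ge(k-i)\tau^2+(k\lambda-i\tau)^2/k$. Writing $\rho^2=\|\boldsymbol b^\circ-\boldsymbol\theta^\circ\|^2=k(\lambda-\tau)^2\le V$, we obtain from (1) that

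$$\|\boldsymbol b-\boldsymbol\theta^\circ\|^2-\rho^2\ge(k-i)\,\tau\,(2\lambda-i\tau/k)\ge k\tau\lambda/2\ge150\varepsilon V.$$

Since $\rho^2+150\varepsilon V\le2V$, the triangle inequality and (2) yield

$$\|\boldsymbol b-\boldsymbol\theta\|^2\ge\rho^2+147\varepsilon V,\qquad\|\boldsymbol b^\circ-\boldsymbol\theta\|^2\le\rho^2+3\varepsilon V.$$

By Lemma 1, the error of $\boldsymbol b$ exceeds $\mathsf F^*$ by at least $144\varepsilon V>\varepsilon\mathsf F^*$.

Hence the support $T$ of the output satisfies $|T\cap S|>k/2$ with probability at least $0.6$. Fix the coins of the algorithm so that this remains true. We may assume that $|T|\le k$ always, that no query is repeated, and that $\boldsymbol x$, whose value is known, is not queried. The answer at $\boldsymbol z$ is then equivalent to the bit $\xi_{\boldsymbol z}\mathbb 1[\boldsymbol z\in A_S\cap\Lambda]$.

*The sparsity term.* A fixed set of size at most $k$ contains more than $k/2$ elements of $S$ with probability at most $2^k(k/d)^{k/2}$. By Theorem 7, for large $C$, the mutual information $I$ between $S$ and the answers satisfies

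$$I\ge0.3\,k\ln\frac d{4k}-\ln2\ge\frac k5\ln\frac dk.\tag{3}$$

Given $S$ and the earlier answers, each new bit is Bernoulli($\eta$) or zero. Its Kullback–Leibler divergence from Bernoulli($\eta$) is thus at most $-\ln(1-\eta)\le2\eta$. The chain rule gives $I\le2\eta Q$, so $Q\ge k\ln(d/k)/(10\eta)$.

*The locality term.* Generate $S$ as $S'\cup\{j\}$, where $S'$ is a uniform $(k-1)$-set and $j$ is uniform outside $S'$. Then $\mathbb P[j\in T]=\mathbb E|T\cap S|/k\ge0.3$.

Consider a second run in which $A_{S'}$ replaces $A_S$, with the same threshold $\lfloor kp\rfloor$ and the same bits $\xi$. The two runs coincide unless the second one queries some $\boldsymbol z\in\Lambda\setminus A_{S'}$ with $j\in\mathrm{flip}(\boldsymbol z)$ and $\xi_{\boldsymbol z}=1$.

The second run is determined by $S'$ and $(\xi_{\boldsymbol z})_{\boldsymbol z\in A_{S'}}$. Given these, each of its queries has the above property with probability at most $2pd\eta/(d-k+1)\le4p\eta$, and its output uses $j$ with probability at most $2k/d$. Therefore $0.3\le4p\eta Q+2k/d$. For $C\ge20$, this gives $Q\ge e^\sigma/(20\eta)$. Averaging the two bounds on $Q$ proves the first claim.

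*Non-adaptive queries.* Let $\alpha=2kp$. If $\alpha>1/2$, then $e^\sigma<4k$ and the second claim follows from the first. Otherwise, a fixed point lies in $A_S\cap\Lambda$ with probability at most $\alpha$. Averaged over $S$, the divergence of its answer from Bernoulli($\eta\alpha$) is at most $\eta\alpha\ln(1/\alpha)+2\eta\alpha$. The answers are independent given $S$, so $I\le Q\eta\alpha(2+\ln(1/\alpha))$. The claim now follows from (3). □

## 5 DEALING WITH THE APPROXIMATION FACTOR

We first stay in the empirical setting of Koriche et al. [2025]. Given samples $\boldsymbol Z$ with labels $\boldsymbol y\in[-1,1]^m$, let $\widehat{\mathsf F}(\boldsymbol w)=\frac1m\|\boldsymbol Z\boldsymbol w-\boldsymbol y\|^2$, and let $\widehat{\mathsf F}^*$ be its minimum over $\mathcal W$. We write $\Pi$ for Euclidean projection. The next proof applies the majorization argument of Blumensath [2011] directly to the residual.

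**Theorem 2.** Suppose that $\boldsymbol Z$ has the RIP of order $2k$ with constant $\beta<1/3$. Let $\kappa=2\beta/(1-\beta)<1$, let $\boldsymbol w_0=\mathbf 0$, and let

$$\boldsymbol w_{i+1}=\Pi_{\mathcal W}\Big(\boldsymbol w_i-\tfrac1{(1+\beta)m}\boldsymbol Z^\top(\boldsymbol Z\boldsymbol w_i-\boldsymbol y)\Big).$$

Then, for all $i\ge1$,

$$\sqrt{\widehat{\mathsf F}(\boldsymbol w_i)}\le\frac{1+\beta}{1-3\beta}\sqrt{\widehat{\mathsf F}^*}+\kappa^{i/2}.$$

*Proof.* Completing the square shows that $\boldsymbol w_{i+1}$ minimizes over $\mathcal W$ the function

$$\Phi(\boldsymbol v)=\widehat{\mathsf F}(\boldsymbol v)+(1+\beta)\|\boldsymbol v-\boldsymbol w_i\|^2-\tfrac1m\|\boldsymbol Z(\boldsymbol v-\boldsymbol w_i)\|^2.$$

For $\boldsymbol v\in\mathcal W$, the RIP gives $\widehat{\mathsf F}(\boldsymbol v)\le\Phi(\boldsymbol v)\le\widehat{\mathsf F}(\boldsymbol v)+\frac\kappa m\|\boldsymbol Z(\boldsymbol v-\boldsymbol w_i)\|^2$. Put $h_i=\widehat{\mathsf F}(\boldsymbol w_i)^{1/2}$ and $h=(\widehat{\mathsf F}^*)^{1/2}$. Comparing $\boldsymbol w_{i+1}$ with an empirical optimum, we get

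$$h_{i+1}\le\psi(h_i),\qquad\text{where }\psi(u)=\sqrt{h^2+\kappa(u+h)^2}.$$

On $[0,\infty)$, the map $\psi$ is nondecreasing and $\sqrt\kappa$-Lipschitz, and it fixes the point $\frac{1+\kappa}{1-\kappa}h=\frac{1+\beta}{1-3\beta}h$. Since $h_0\le1$, the result follows by induction. □

The factor $7$ was derived from the RIP of order $3k$ with constant $1/32$. Under that hypothesis, Theorem 2 gives $33/29<1.14$. By Theorem 4, any fixed factor above $1$ is reached with $O(k\ln(ed/k))$ samples from a concentrated distribution.

For the true fidelity error, a single projection suffices, provided that $\boldsymbol\theta$ is well estimated on every set of $2k$ coordinates.

**Lemma 2.** Suppose that $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_{(2k)}\le\Delta$. Let $\widehat{\boldsymbol b}=\Pi_{\mathcal K}(\widehat{\boldsymbol\theta})$ and $\widehat{\boldsymbol w}=\widehat{\boldsymbol b}\odot\boldsymbol x/s$. Then $\widehat{\boldsymbol w}\in\mathcal W$ and $\sqrt{\mathsf F(\widehat{\boldsymbol w})}\le\sqrt{\mathsf F^*}+2\Delta$.

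*Proof.* Expand $\|\widehat{\boldsymbol b}-\widehat{\boldsymbol\theta}\|^2\le\|\boldsymbol b^*-\widehat{\boldsymbol\theta}\|^2$ around $\boldsymbol\theta$. Since $\widehat{\boldsymbol b}-\boldsymbol b^*$ is $2k$-sparse, Lemma 1 gives

$$\mathsf F(\widehat{\boldsymbol w})-\mathsf F^*\le2(\widehat{\boldsymbol\theta}-\boldsymbol\theta)\cdot(\widehat{\boldsymbol b}-\boldsymbol b^*)\le2\Delta\|\widehat{\boldsymbol b}-\boldsymbol b^*\|\le2\Delta\big(\sqrt{\mathsf F(\widehat{\boldsymbol w})}+\sqrt{\mathsf F^*}\big).$$

Factoring the left-hand side as a difference of squares proves the claim. □

## 6 DEALING WITH LOCALITY

Relying on the RIP under $\mathcal D_{\boldsymbol x,\sigma}$ would multiply the costs of sparsity and locality. Indeed, suppose that a sample $\boldsymbol z$ has $k$ flipped and $k$ unflipped coordinates, and let $\boldsymbol v$ equal $1$ on the former, $-1$ on the latter and $0$ elsewhere. Then $(\boldsymbol v\cdot\boldsymbol\phi(\boldsymbol z))^2\ge\frac k{2p}\|\boldsymbol v\|^2$. The RIP of order $2k$ for the standardized samples thus forces $m\ge ke^\sigma/4$.

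We instead proceed in two stages. The first works on random subcubes, where the distribution is uniform, and produces a residual of mean square $O(\mathsf F^*)$. The second estimates the linear part of this residual.

Fix an accuracy $\gamma\in(0,1]$. For neighborhood distributions, let

$$t=\min\big\{16k,\ \lceil16(kp+\ln(2k/\gamma))\rceil\big\},$$

and for concentrated distributions let $t=16k$. In both cases, $t\ge16kp$ and $t\ge11$. Set

$$n=\lceil t/(p\gamma^2)\rceil,\qquad q=\lceil d/k\rceil,$$

and let $G$ be the least odd integer that is at least $8\ln(ed/k)$.

**Lemma 3.** Let $N$ be distributed as $\mathrm{Bin}(k,2p)$, $\mathrm{Bin}(2k,p)$ or $\mathrm{Bin}(d,2p)/q$. For every integer $i\ge0$,

$$\mathbb P[N\ge t+i]\le\frac{e^{-i}}{40kn}.$$

*Proof.* Since $N\le2k$, the probability is zero if $t=16k$. Otherwise, $t\ge16\ln(2k/\gamma)$.

A binomial variable of mean $\nu$ reaches an integer $u\ge1$ with probability at most $(e\nu/u)^u$. As $2ekp/t\le\min\{kp,1/e\}$, in all three cases

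$$\mathbb P[N\ge t+i]\le(2ekp/t)^{t+i}\le kp\,e^{1-t-i}.$$

Because $te^{-t}\le e^{-t/2}\le(\gamma/2k)^8$, this is at most $p\gamma^2e^{-i}/(90kt)$. Finally, $n\le2t/(p\gamma^2)$. □

The cost of the first stage does not depend on how small $\mathsf F^*$ is, which is what allows a purely multiplicative guarantee.

**Lemma 4.** With $O\big(\frac tp\ln\frac{ed}k\big)$ non-adaptive queries, one can compute a vector $\boldsymbol b^0$ such that $\|\boldsymbol b^0-\boldsymbol b^*\|^2=O(\mathsf F^*)$ with probability at least $0.9$. The running time is polynomial in $d$ and the number of queries.

*Proof.* Suppose first that $\mathcal D$ is concentrated. By Theorem 4, a matrix $\boldsymbol Z$ of $m=O(k\ln(ed/k))$ samples has the RIP of order $13k$ with constant $1/7$, with probability at least $0.99$. Its labels are $\boldsymbol Z\boldsymbol w^*+\boldsymbol e$, where $\mathbb E\|\boldsymbol e\|^2/m=\mathsf F^*$. Theorem 5 and Markov's inequality give a vector $\boldsymbol w^0$ with $\|\boldsymbol w^0-\boldsymbol w^*\|^2=O(\mathsf F^*)$, with probability at least $0.9$. Take $\boldsymbol b^0=\boldsymbol w^0\odot\boldsymbol x$.

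Now let $\mathcal D=\mathcal D_{\boldsymbol x,\sigma}$ and $B=\lceil1/(2p)\rceil$, so that $B\le1/p\le n$. Place each $j\in[d]$ independently and uniformly on the circle $\mathbb R/\mathbb Z$. For $\ell\in[B]$, let $R_\ell$ be the set of coordinates in the arc $[\ell/B,\ell/B+2p)$. These sets cover $[d]$, and each of them contains each coordinate independently with probability $2p$. By Lemma 3, with probability at least $0.95$,

$$|R_\ell|<qt\quad\text{and}\quad|R_\ell\cap\mathrm{support}(\boldsymbol w^*)|<t\qquad\text{for all }\ell.$$

Independently, draw a uniform sign matrix $\boldsymbol M$ with $m=O(t\ln(eq))$ rows and $\max\{d,qt\}$ columns. By Theorem 4, with probability at least $0.99$, its first $qt$ columns have the RIP of order $13t$ with constant $1/7$. Let $\boldsymbol M_\ell$ consist of its first $|R_\ell|$ columns, indexed by $R_\ell$.

For each $\ell$ and each row $i$, query the two points $\boldsymbol z^\pm$ that equal $\pm$ the $i$th row of $\boldsymbol M_\ell$ on $R_\ell$, and equal $\boldsymbol x$ elsewhere. Their half-difference has the form

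$$\tfrac12\big(f(\boldsymbol z^+)-f(\boldsymbol z^-)\big)=(\boldsymbol M_\ell\boldsymbol w^*_{R_\ell})_i+e_{\ell,i},$$

where $e_{\ell,i}$ is the half-difference of the residual $f(\boldsymbol z)-\boldsymbol w^*\cdot\boldsymbol z$ at the two points. Unconditionally, each of $\boldsymbol z^+$ and $\boldsymbol z^-$ has law $\mathcal D_{\boldsymbol x,\sigma}$, so $\mathbb E[e_{\ell,i}^2]\le\mathsf F^*$. Hence $\sum_\ell\|\boldsymbol e_\ell\|^2/m\le100B\mathsf F^*$ with probability at least $0.99$.

Apply Theorem 5 with sparsity $t$ to each of the $B$ systems. Let $w^0_j$ be the estimate obtained from the first set $R_\ell$ that contains $j$. When the three events above hold,

$$\|\boldsymbol w^0-\boldsymbol w^*\|^2=O\Big(\sum_\ell\|\boldsymbol e_\ell\|^2/m\Big)=O(B\mathsf F^*).$$

Since $s^2B\le4$, the vector $\boldsymbol b^0=s\,\boldsymbol w^0\odot\boldsymbol x$ has the required property. □

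For the second stage, let $r:\{\pm1\}^d\to\mathbb R$. Draw $G$ independent blocks of $n$ samples from $\mathcal D$, and average $r\boldsymbol\phi$ over each block. We denote by $\mathrm{MoM}(r)$ the coordinate-wise median of these $G$ averages.

A single coordinate of $r\boldsymbol\phi$ can have variance of order $\mathbb E[r^2]/p$, so treating the coordinates separately would again cost $ke^\sigma$. The proof below uses the fact that few coordinates of a fixed small set are flipped at the same time. It applies this to the quantiles of a block average, which are deterministic, and so it needs no union bound over sets.

**Lemma 5.** Let $\boldsymbol\vartheta=\mathbb E[r\boldsymbol\phi]$ and $V=\mathbb E[r^2]$. Then

$$\mathbb E\,\|\mathrm{MoM}(r)-\boldsymbol\vartheta\|_{(2k)}^2=O(\gamma^2V).$$

If $|r|\le2$, the same bound holds with $V=4$ for blocks of size $\lceil k/\gamma^2\rceil$.

*Proof.* Let $\boldsymbol X$ be one block average. For $j\in[d]$ and an integer $i\ge1$, define

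$$a_{i,j}=\min\big\{a\ge0:\ \mathbb P[|X_j-\vartheta_j|>a]\le e^{-i}\big\},$$

and let $\boldsymbol a_i=(a_{i,j})_{j\in[d]}$. By minimality, $\mathbb P[|X_j-\vartheta_j|\ge a_{i,j}]\ge e^{-i}$. We claim that

$$\|\boldsymbol a_i\|_{(2k)}^2\le2(3+i)e^i\gamma^2V.\tag{4}$$

Fix $i$ and a set $J$ with $|J|\le2k$. Let $E=\{\boldsymbol z:|\mathrm{flip}(\boldsymbol z)\cap J|<t+i\}$. Then $\mathcal D(E^c)\le e^{-i}/(40kn)$. This is Lemma 3 for neighborhood distributions, and $E^c$ is empty for concentrated ones. Let $\boldsymbol X'$ be the average of $r\mathbb 1_E\boldsymbol\phi$ over the same block. By a union bound, $\mathbb P[\boldsymbol X'\ne\boldsymbol X]\le e^{-i}/2$.

On $E$, we have $\|\boldsymbol\phi_J\|^2\le2k+(t+i)/p\le2(t+i)/p$. Therefore

$$\sum_{j\in J}\mathrm{Var}(X'_j)\le\frac{2(t+i)V}{pn}\le(2+i)\gamma^2V.$$

Since $\|\boldsymbol\phi_J\|^2\le2k/p$ everywhere, the Cauchy–Schwarz inequality bounds the squared bias:

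$$\|\mathbb E[r\mathbb 1_{E^c}\boldsymbol\phi_J]\|^2\le V\cdot\frac{2k}p\cdot\mathcal D(E^c)\le\gamma^2V.$$

It follows that

$$\mathbb E\|\boldsymbol X'_J-\boldsymbol\vartheta_J\|^2\le(3+i)\gamma^2V.\tag{5}$$

For the second statement of the lemma, take $\boldsymbol X'=\boldsymbol X$ instead. The left-hand side of (5) is then at most $8k/\lceil k/\gamma^2\rceil\le8\gamma^2$, so (5) holds with $V=4$.

In both cases, $\mathbb P[|X'_j-\vartheta_j|\ge a_{i,j}]\ge e^{-i}/2$ for each $j\in J$. The left-hand side of (5) is thus at least $\frac12e^{-i}\sum_{j\in J}a_{i,j}^2$. As $J$ was arbitrary, this proves (4). Covering $[d]$ by $\lceil d/(2k)\rceil\le d/k$ sets of size at most $2k$, we also get $\|\boldsymbol a_i\|^2\le\frac dk\|\boldsymbol a_i\|_{(2k)}^2$.

Now let $u_j=|\mathrm{MoM}(r)_j-\vartheta_j|$. If $u_j>a_{i,j}$, then at least half of the blocks deviate by more than $a_{i,j}$ in coordinate $j$. Hence, for $i\ge3$,

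$$\mathbb P[u_j>a_{i,j}]\le2^Ge^{-iG/2}\le e^{-iG/4}\le e^{-2i}k/d.$$

Because $X_j$ takes finitely many values, $a_{i,j}$ equals its largest possible deviation once $i$ is large. Consequently,

$$u_j^2\le a_{3,j}^2+\sum_{i\ge3}a_{i+1,j}^2\,\mathbb 1[u_j>a_{i,j}].$$

Combining these bounds with (4), we conclude that

$$\mathbb E\|\boldsymbol u\|_{(2k)}^2\le\|\boldsymbol a_3\|_{(2k)}^2+\sum_{i\ge3}e^{-2i}\,\frac kd\,\|\boldsymbol a_{i+1}\|^2\le\Big(12e^3+\sum_{i\ge3}2(4+i)e^{1-i}\Big)\gamma^2V.\qquad\square$$

The two stages are assembled in Algorithm 1.

> **Algorithm 1: Estimate and Project**
>
> **Input:** query access to $f$, instance $\boldsymbol x$, level $k$, distribution $\mathcal D$, accuracy $\gamma$, confidence $\delta$
>
> 1. Query $f(\boldsymbol x)$.
> 2. Repeat $O(\ln(2/\delta))$ times, independently: compute $\boldsymbol b^0$ by Lemma 4, and then form the candidate $\boldsymbol b^0+\mathrm{MoM}(g-\boldsymbol b^0\cdot\boldsymbol\phi)$ from fresh samples.
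> 3. For each candidate, find the least radius of a $\|\cdot\|_{(2k)}$-ball around it that contains more than half of the candidates. Let $\widehat{\boldsymbol\theta}$ be a candidate of least radius.
> 4. Return $\widehat{\boldsymbol w}=\Pi_{\mathcal K}(\widehat{\boldsymbol\theta})\odot\boldsymbol x/s$.

**Theorem 3.** Let $\mathcal D$ be a concentrated distribution, or a neighborhood distribution with any $\sigma\ge0$. Let $k\in[d]$, let $\varepsilon,\delta\in(0,1)$, and let $L=\min\{k,\ln(2k/\varepsilon)\}$. With $\gamma$ a sufficiently small constant multiple of $\varepsilon$, Algorithm 1 makes

$$O\left(\frac{k+e^\sigma L}{\varepsilon^2}\,\ln\frac{ed}k\,\ln\frac2\delta\right)$$

non-adaptive queries, and runs in time polynomial in $d$ and this number. For every $f$ and $\boldsymbol x$, it returns a $k$-sparse explanation $\widehat{\boldsymbol w}$ for $f(\boldsymbol x)$ such that, with probability at least $1-\delta$,

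$$\mathsf F(\widehat{\boldsymbol w})\le(1+\varepsilon)\,\mathsf F^*.$$

*Proof.* Consider one repetition, and condition on a vector $\boldsymbol b^0$ that satisfies the bound of Lemma 4. Let $r=g-\boldsymbol b^0\cdot\boldsymbol\phi$. By Lemma 1,

$$\mathbb E[r\boldsymbol\phi]=\boldsymbol\theta-\boldsymbol b^0,\qquad\mathbb E[r^2]\le2\mathsf F^*+2\|\boldsymbol b^0-\boldsymbol b^*\|^2=O(\mathsf F^*).$$

By Lemma 5 and Markov's inequality, there is a constant $C_1\ge1$ such that each candidate lies within $\Delta=C_1\gamma\sqrt{\mathsf F^*}$ of $\boldsymbol\theta$, in the norm $\|\cdot\|_{(2k)}$, with overall probability at least $0.8$. Call such a candidate good.

By Hoeffding's inequality, more than half of the candidates are good with probability at least $1-\delta$. In that case, every good candidate has radius at most $2\Delta$, and hence so does $\widehat{\boldsymbol\theta}$. The ball around $\widehat{\boldsymbol\theta}$ contains a good candidate, so $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_{(2k)}\le3\Delta$. For $\gamma=\varepsilon/(18C_1)$, Lemma 2 gives

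$$\mathsf F(\widehat{\boldsymbol w})\le(1+\varepsilon/3)^2\,\mathsf F^*\le(1+\varepsilon)\,\mathsf F^*.$$

No query point depends on a value of $f$. Each repetition uses $O\big(\frac t{p\gamma^2}\ln\frac{ed}k\big)$ queries. Since $t=O(kp+L)$ and $1/p\le2e^\sigma$, we have $t/p=O(k+e^\sigma L)$. Finally, the norm $\|\cdot\|_{(2k)}$ is computed by sorting, and the projection by Theorem 6. □

For constant $\delta$, in the parameter range of Theorem 1, the query complexity of the problem is therefore

$$\Theta\big(k\ln(d/k)/\varepsilon^2\big)\qquad\text{whenever }e^\sigma=O(k/L).$$

This covers all bounded $\sigma$, and all $\sigma\le\ln k-\ln\ln(2k/\varepsilon)$. For larger $\sigma$, Algorithm 1 is within a factor $O(L\ln(ed/k))$ of the best algorithm. It is within a factor $O(L\ln(2+e^\sigma/k))$, which does not depend on $d$, of the best non-adaptive one.

The term $e^\sigma$ is needed only for a multiplicative guarantee.

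**Corollary 1.** For every $\sigma\ge0$, the value $f(\boldsymbol x)$ and $O(k\ln(ed/k)\ln(2/\delta)/\varepsilon^2)$ labeled samples from $\mathcal D_{\boldsymbol x,\sigma}$ suffice to compute $\widehat{\boldsymbol w}\in\mathcal W$ with $\sqrt{\mathsf F(\widehat{\boldsymbol w})}\le\sqrt{\mathsf F^*}+\varepsilon$, with probability at least $1-\delta$. The running time is polynomial in $d$, $1/\varepsilon$ and $\ln(2/\delta)$, independently of $\sigma$.

*Proof.* Run Algorithm 1 with $\boldsymbol b^0=\mathbf 0$ and blocks of size $\lceil k/\gamma^2\rceil$. Since $|g|\le2$, the second statement of Lemma 5 applies, and the previous proof holds with $\Delta=O(\gamma)$. Lemma 2 concludes. □

It remains to relate these results to the *precision error*

$$\mathsf P(\boldsymbol w)=\mathbb E\big[\,|f(\boldsymbol z)-f(\boldsymbol x)|\ \big|\ \boldsymbol w\cdot\boldsymbol z=\boldsymbol w\cdot\boldsymbol x\big].$$

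We do not use the inequality $\mathsf P\le\sqrt{\mathsf F}$ of Koriche et al. [2025, Lemma 1], which fails in general. For example, let $f$ be the indicator of $\boldsymbol x$, let $\mathcal D$ be uniform, and let $\boldsymbol w=\boldsymbol x\odot\mathbf 1_S/k$ with $|S|=k$. Then $\mathsf F(\boldsymbol w)<1/k$, whereas $\mathsf P(\boldsymbol w)=1-2^{k-d}$.

The extended version [Koriche et al., 2026] introduces the missing factor, which arises as follows. For $\boldsymbol w\in\mathcal W$, the conditioning event has probability at least $(1-p)^k=(1+e^{-\sigma})^{-k}$ under $\mathcal D_{\boldsymbol x,\sigma}$, and on this event $f(\boldsymbol x)=\boldsymbol w\cdot\boldsymbol z$. Jensen's inequality then gives $\mathsf P(\boldsymbol w)^2\le(1+e^{-\sigma})^k\,\mathsf F(\boldsymbol w)$. By Theorem 3, with probability at least $1-\delta$,

$$\mathsf P(\widehat{\boldsymbol w})\le\sqrt{(1+\varepsilon)(1+e^{-\sigma})^k\,\mathsf F^*}.$$

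This is at most $e^{\varepsilon}\sqrt{\mathsf F^*}$ as soon as $\sigma\ge\ln(k/\varepsilon)$.

## 7 CONCLUSIONS

The fidelity of sparse linear explanations can be approximated within any factor $1+\varepsilon$, under both concentrated and neighborhood distributions. As long as $e^\sigma=O(k/L)$, local explanations cost no more queries than uniform ones, up to a constant factor, and our bound is optimal. For stronger locality, a cost linear in $e^\sigma$ is necessary, and it is sufficient up to logarithmic factors.

Two questions remain open. The first is to close this logarithmic gap, and in particular to decide whether adaptive queries can remove the factor $\ln(d/k)$ from the locality term. The second is to extend the scheme to correlated features, for which (P) is no longer a Euclidean projection.

## A ADDITIONAL THEORETICAL BACKGROUND

For a matrix with $N$ columns, the RIP of an order larger than $N$ coincides with the RIP of order $N$.

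**Theorem 4** ([Baraniuk et al., 2008]). Let $\mathcal D$ be a concentrated distribution on $\{\pm1\}^N$ and let $\beta\in(0,1)$. There are $c,C>0$, depending only on $\beta$ and $c_{\mathcal D}$, such that for $r\le N$ and $m\ge Cr\ln(eN/r)$, a matrix drawn from $\mathcal D^m$ has the RIP of order $r$ with constant $\beta$, with probability at least $1-2e^{-cm}$. The uniform distribution is concentrated, with a function $c_{\mathcal D}$ that does not depend on $N$ [Achlioptas, 2001].

**Theorem 5** ([Zhang, 2011]; [Foucart and Rauhut, 2013, Theorem 6.25]). Let $\boldsymbol Z\in\mathbb R^{m\times N}$ have the RIP of order $13r$ with constant $1/7$, and let $\boldsymbol y=\boldsymbol Z\boldsymbol w+\boldsymbol e$ with $\boldsymbol w$ an $r$-sparse vector. After $12r$ steps, OMP returns a $12r$-sparse vector $\boldsymbol v$ with $\|\boldsymbol y-\boldsymbol Z\boldsymbol v\|\le C\|\boldsymbol e\|$, where $C$ is absolute. By the RIP, it follows that $\|\boldsymbol v-\boldsymbol w\|^2=O(\|\boldsymbol e\|^2/m)$. If $N\le13r$, ordinary least squares gives the latter bound.

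**Theorem 6** ([Kyrillidis et al., 2013]). For every $\boldsymbol v\in\mathbb R^d$, $y\in\mathbb R$ and $k\in[d]$, a Euclidean projection of $\boldsymbol v$ onto $\{\boldsymbol b:\mathbf 1\cdot\boldsymbol b=y,\ \|\boldsymbol b\|_0\le k\}$ can be computed exactly in time polynomial in $d$.

**Theorem 7** (Fano's inequality for approximate recovery; see [Duchi and Wainwright, 2013]). Let $S$ be uniform on a finite set, let $T$ be a function of a random variable $Y$, and let $\mathcal R$ be a relation. If $\mathbb P[(S,T_0)\in\mathcal R]\le P_0<1$ for every fixed value $T_0$, then

$$\mathbb P[(S,T)\in\mathcal R]\,\ln(1/P_0)\le I(S;Y)+\ln2.$$
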